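# THE PRICE OF A LIGHTER EXPLORER: REGRET OF PROJECTED ELLIPTICAL BONUSES IN REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Litee+* reduces the cost of exploration by computing its elliptical bonus on a linear projection of the critic's embedding. We ask what this projection costs in regret when the critic itself loses nothing. Consider an exact tabular critic with $S$ states, $A$ actions and horizon $H$, whose bonus is computed in $d=SA/\kappa$ dimensions. With the single exploration coefficient that *Litee+* prescribes, every fixed projection with $\kappa\ge2$ has linear worst-case regret once $H\ge2$. With one coefficient per stage, square-root regret returns, at a price that compounds across stages. For $2\le\kappa\le\sqrt A/8$ and a large number $T$ of episodes, the best regret over all projections and coefficients is
$$\big(\Theta(\kappa\sqrt S)\big)^H\sqrt{AT\log T}.$$
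An explicit projection built from Kerdock codes attains this rate. The range of $\kappa$ is optimal up to a constant: below about $S\sqrt{2A}$ dimensions, the regret is $\Omega(T^{2/3}/\log T)$ however the coefficients are tuned.

## 1 INTRODUCTION

Many exploration methods in reinforcement learning (RL) reward an agent for choosing features that its past data cover poorly. These elliptical bonuses carry regret guarantees in linear bandits and linear MDPs [2; 3], and they work well on learned embeddings [5]. They also require a covariance matrix, which makes small embeddings attractive.

*Litee* [1] computes the bonus on the embedding of the value network. Its extension *Litee+* first maps that embedding to a lower dimension, while the critic continues to use the whole of it. Section 3.3 of [1] argues that the guarantees survive because the map is linear. However, the usual analysis needs the bonus to dominate the critic's error, and a projected bonus can be small at an action that has hardly been tried.

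In this work, we determine the price of the projection. We give the agent an exact tabular critic, so that any loss is due to the bonus alone. We then optimize over every fixed projection and every choice of exploration coefficients.

One mechanism explains the answer. Suppose a state has $r=A/\kappa$ dimensions and has been visited $\tau$ times. Its competitive actions all receive a bonus of about $\sqrt{r/\tau}$, and a neglected action may lead them by only a $1/\kappa$ fraction of this amount. The common part cancels when actions at that state are compared. It does not cancel in the previous stage's Bellman backup, where it can reach $\sqrt{Sr/\tau}$ for some actions and be negligible for others. Each stage therefore needs a coefficient about $\kappa\sqrt S$ times that of the next.

In summary, we make three contributions. First, we construct projections that give $\sqrt{T\log T}$ regret with as few as $O(S\sqrt A)$ dimensions. Second, we prove a lower bound for all projections that matches up to the constant in the base of the exponential. Finally, we show that a shared coefficient gives linear regret as soon as the dimension is halved and $H\geq 2$.

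## 2 RELATED WORK

Table 1: Best worst-case regret with a bonus of dimension $d=SA/\kappa$, for large $T$.

| Dimension | Coefficients | Regret |
|---|---|---|
| $d\le SA/2$ | shared, $H\ge2$ | $\Omega(T)$ |
| $8S\sqrt A\le d\le SA/2$ | one per stage | $(\Theta(\kappa\sqrt S))^H\sqrt{AT\log T}$ |
| $d\le S(\sqrt{2A}-1)$ | one per stage | $\Omega(T^{2/3}/\log T)$ |

**Multi-Armed Bandits.** Neural-LinUCB [6] explores in the last layer of a network and fits its estimate in the same space. Random projection [7] and matrix sketching [8] compress both the estimate and the bonus, and their bounds depend on the resulting approximation error. Wen et al. [9] show that fixed-size sketching bounds can become linear, and they respond by growing the sketch. Yang et al. [10] instead keep separate sketches for clusters of arms. Our upper bound does not require the bonus to approximate the uncompressed one. The closest work in spirit is [11], where curvature of the action set makes LinUCB explore without valid confidence sets, in the full feature space.

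**Exploration in RL.** Without projection, a one-hot embedding gives a count bonus. Count-based value iteration has square-root regret with polynomial dependence on $H$ [4]. E3B [5] and hashed counts [12] compute bonuses on compressed representations and are evaluated empirically. We know of no earlier regret characterization for a projected elliptical bonus added to an exact critic.

**Optimal Design and Codes.** Our lower bounds use the Kiefer–Wolfowitz theorem [13; 14], and Lemma B.5 is a quantitative form of Wynn's convergence argument [15]. Our embedding is a subfamily of the mutually unbiased bases obtained from Kerdock sets [16; 17]. Equation 6 is a form of the elliptical potential argument [2].

## 3 METHODOLOGY

We write $\|v\|_{\boldsymbol B}=\sqrt{v^\top\boldsymbol Bv}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural.

### 3.1 PRELIMINARY

An episodic MDP has $S\ge2$ states, $A\ge2$ actions and horizon $H$. Rewards are random and lie in $[0,1]$. Rewards and transitions may depend on the stage $h\in[H]$, and initial states are arbitrary, as in [3]. The optimal values are $Q_h^*$ and $V_h^*$.

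The critic uses the one-hot embedding $\phi(s,a)\in\mathbb R^{SA}$. Its least-squares fit is therefore given by the empirical mean rewards $\hat R_h$ and transitions $\hat P_h$. The bonus uses $\psi(s,a)=\boldsymbol W\phi(s,a)\in\mathbb R^d$. Choosing $\boldsymbol W$ amounts to choosing the vectors $\psi(s,a)$ freely. We call $\kappa=SA/d$ the *compression ratio*.

### 3.2 EXPLORATION WITH A PROJECTED BONUS

Algorithm 1 adds the bonus to the action-value and keeps one covariance matrix per stage, as does the version of *Litee* analyzed in [1]. Regression targets are refreshed in every episode.

---

**Algorithm 1** Value iteration with a projected bonus

1. **Input:** embedding $\psi$, ridge $\lambda>0$, coefficients $\alpha_1,\dots,\alpha_H>0$.
2. **Initialize:** $\boldsymbol\Lambda_h=\lambda\boldsymbol I$ and $V_h=+\infty$ for $h\in[H]$, and $V_{H+1}=0$.
3. **For** each episode:
   - For $h=H,\dots,1$ and all $(s,a)$:
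     - Set $\hat Q_h(s,a)=(\hat R_h+\hat P_hV_{h+1})(s,a)$ if $(h,s,a)$ has been tried, and $\hat Q_h(s,a)=1+\max_{s'}V_{h+1}(s')$ otherwise.
     - Set $b_h(s,a)=\|\psi(s,a)\|_{\boldsymbol\Lambda_h^{-1}}$ and $Q_h=\hat Q_h+\alpha_hb_h$.
     - Set $V_h(s)\leftarrow\min\{V_h(s),\max_aQ_h(s,a)\}$.
   - For $h=1,\dots,H$, play the lowest-numbered maximizer $a_h$ of $Q_h(s_h,\cdot)$. Record the outcome and add $\psi(s_h,a_h)\psi(s_h,a_h)^\top$ to $\boldsymbol\Lambda_h$.

---

The running minimum is a standard device [4]. Our lower bounds hold with or without it.

### 3.3 THE KERDOCK PROJECTION

Let $m\ge 4$ be a power of four, and let $K$ be a power of two with $2\le K\le m$. Lemma B.1 constructs $Km/4$ unit vectors in dimension $r=m(1-1/K)$ such that
$$\langle g_a,g_{a'}\rangle^2\le\frac1m=\frac{1-1/K}{r}\qquad(a\ne a').\tag{1}$$
When $A\le Km/4$, we give each state its own orthogonal copy of $\mathbb R^r$ and assign distinct vectors to its actions.

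The margin below $1/r$ in Equation 1 is what makes exploration possible. It keeps the squared bonus of a neglected action slightly above $r/\tau$, however the other actions are played.

## 4 THEORETICAL ANALYSIS

**Definition 4.1.** *Worst-Case Regret. If $\pi_t$ is the policy executed in episode $t$, then*
$$\mathrm{Regret}_T=\sup\ \mathbb E\sum_{t=1}^T\big[V_1^*(s_1^t)-V_1^{\pi_t}(s_1^t)\big],$$
*where the supremum is over MDPs and fixed sequences of initial states.*

**Theorem 4.2.** *Suppose $8S\sqrt A\le d\le SA$. There are an embedding and a ridge, both independent of $T$, such that for every $T\ge HSA$ suitable coefficients give*
$$\mathrm{Regret}_T\le\big(C\kappa\sqrt S\big)^H\sqrt{AT\log T},$$
*where $C$ is a universal constant.*

**Theorem 4.3.** *Fix any embedding $\psi$ and ridge $\lambda$. There are $c,T_0>0$, depending only on $(\psi,\lambda,S,A,H)$, such that the following hold for all $T\ge T_0$ and all coefficients, which may depend on $T$.*

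1. *If $d\le SA/2$, then $\mathrm{Regret}_T\ge\frac1{400}\big(\kappa\sqrt S/3\big)^H\sqrt{AT\log T}$.*
2. *If $d\le SA/2$, $H\ge2$ and $\alpha_1=\dots=\alpha_H$, then $\mathrm{Regret}_T\ge cT$.*
3. *If $d\le S(\sqrt{2A}-1)$, then $\mathrm{Regret}_T\ge cT^{2/3}/\log T$.*

The proofs are in Appendix A. For $H=1$, the theorems give $\Theta(\kappa\sqrt{SAT\log T})$ throughout their common range, with no logarithmic gap. At the smallest workable dimension, $d\asymp S\sqrt A$, the regret is $(\Theta(\sqrt{SA}))^H\sqrt{AT\log T}$. Part 2 of Theorem 4.3 shows that linearity of the projection is not enough to preserve a regret guarantee.

## 5 CONCLUSION

We determined the regret of value iteration with a projected elliptical bonus, up to a constant factor per stage. Compression by a factor of order $\sqrt A$ is compatible with square-root regret, but the coefficients must decrease geometrically along the episode.

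The results concern a fixed projection and a bonus added at decision time. The lower bounds are asymptotic in $T$ and use a chosen order of initial states. Projections that keep changing during training, and the reward-shaping implementation in [1], are not covered.

## A PROOF

*Proof of Theorem 4.2.* Let $m$ be the largest power of four with $m\le d/S$. Then $2\sqrt A\le m\le A$. Let $K$ be the smallest power of two with $K\ge4A/m$. Then $4\le K\le m$, $Km\le8A$ and $K\le32\kappa$. Use the embedding of Section 3.3, with $\iota=\log(2HSAT)$ and
$$\lambda=100K,\qquad\alpha_H=1000HK^{3/2}\sqrt{\iota+100},\qquad\alpha_h=2000K\sqrt S\,\alpha_{h+1}\quad(h<H).\tag{2}$$

Expected regret equals the expected sum of the gaps $V_h^*(s_h)-Q_h^*(s_h,a_h)$. Lemma B.2 and Cauchy–Schwarz over states give
$$\mathrm{Regret}_T\le26\sum_h\alpha_h\sqrt{SrT}+H^2\le27\alpha_1\sqrt{SrT}+H^2.$$
Substituting Equation 2, $Kr\le8A$ and $K\le32\kappa$ proves the claim. $\square$

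*Proof of Theorem 4.3.* Section B.2 defines an integer $r\le d/S$ and sets $\theta=r/A$.

For part 3, the assumption gives $r(r+1)/2<A$, so Lemma B.9 applies.

For part 2, if $r\ge1$, Lemma B.8 applies because $\sqrt{S-1}/(2\theta)\ge1$. If $r=0$, use the last assertion of Lemma B.9.

For part 1, Lemma B.9 covers $r\le1$. Let $r\ge2$. By Lemmas B.7 and B.8, either $\mathrm{Regret}_T\ge cT^{3/4}$, which suffices, or
$$\alpha_1\ge\Big(\frac{\sqrt S}{3\theta}\Big)^{H-1}\frac{\sqrt{\log T}}{28\,\theta^{3/2}}.$$
Lemma B.3 then gives the claim, since $\theta^{-3/2}\sqrt r=\sqrt A/\theta$ and $1/\theta\ge\kappa$. $\square$

## B LEMMAS

### B.1 UPPER BOUND

We use the existence of Kerdock sets [16; 17]. For $m=4^j$ with $j\geq1$, there are $m/2$ symmetric binary $2j\times2j$ matrices with zero diagonal whose pairwise differences are nonsingular over $\mathbb F_2$.

**Lemma B.1.** *The vectors described in Section 3.3 exist.*

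*Proof.* For $B$ in a Kerdock set, let $q_B(u)=\sum_{i<i'}B_{ii'}u_iu_{i'}$, so that $q_B(u+v)=q_B(u)+q_B(v)+u^\top Bv$. For $\ell\in\mathbb F_2^{2j}$, define a unit vector in $\mathbb R^m$ by
$$g_{B,\ell}(u)=m^{-1/2}(-1)^{q_B(u)+\ell^\top u}.$$
Distinct vectors with the same $B$ are orthogonal. For $B\ne B'$, the squared inner product is $m^{-2}\sum_w\pm\sum_u(-1)^{u^\top(B-B')w}=1/m$, since only $w=0$ contributes.

Fix $v\ne0$ and a subspace $U\ni v$ of size $2m/K$. The map $B\mapsto Bv$ is injective into $v^\perp$, which has $m/2$ elements, so it is bijective. Keep the pairs $(B,\ell)$ with $Bv\in U^\perp$ and $\ell^\top v=q_B(v)$. There are $(K/2)(m/2)$ of them.

Each retained vector satisfies $g(u+v)=g(u)$ for all $u\in U$. These are $m/K$ independent linear constraints, so the vectors lie in a space of dimension $m-m/K$. $\square$

Define the *clock* of $(h,s)$ as $\tau_0=\lambda r$ plus its number of previous visits. Put
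$$\rho(\tau)=\sqrt{r/\tau},\qquad\omega(\tau)=\rho(\tau)/K,\qquad\sigma=1/(1000K^{3/2}).$$

**Lemma B.2.** *Under Equation 2, the following hold for all $(h,s)$ with probability at least $1-1/T$. In every episode, with $\tau$ the current clock,*
$$0\le V_h(s)-V_h^*(s)\le3\alpha_h\rho(\tau).\tag{3}$$
*Moreover, the gaps of the actions played in the first $t$ visits sum to at most $26\alpha_h\sqrt{rt}$.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, every triple with $N\ge1$ samples satisfies
$$|\hat R_h+\hat P_hV_{h+1}^*-Q_h^*|\le H\min\{1,\sqrt{\iota/N}\}\le H\sqrt{\frac{\iota+100}{N+100}}.$$
We work on this event and induct backward on $h$, with $\alpha_{H+1}=0$.

Fix $(h,s)$. Let $N_a$ be the current count of action $a$, and set
$$n_a=N_a+100,\qquad e_a=\sigma/\sqrt{n_a},\qquad\delta_a=(V_h^*(s)-Q_h^*(s,a))/\alpha_h.$$
Write $\hat Q_h(s,a)-Q_h^*(s,a)=\alpha_h(\xi_a+o_a)$. For a tried action, take $\alpha_ho_a=\hat P_h(V_{h+1}-V_{h+1}^*)(s,a)$. For an untried action, take $\xi_a=0$. In both cases $|\xi_a|\le e_a$, and $o_a\ge0$ by induction.

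Index visits by their clocks, and let $u_\tau=(\max_aQ_h(s,a)-V_h^*(s))/\alpha_h$. Then
$$b_a\le u_\tau+\delta_a+e_a\ \text{ for all }a,\qquad b_a\ge u_\tau+\delta_a-e_a-o_a\ \text{ for the played }a.\tag{4}$$
Cauchy–Schwarz and Equation 1 give
$$b_a^{-2}\le g_a^\top\boldsymbol\Lambda_hg_a\le\lambda+N_a+\frac{\tau-\lambda r}m=n_a+\frac\tau r\Big(1-\frac1K\Big).\tag{5}$$

Let $a_i$ be the action played at visit $i$, and let $b_i,\delta_i,o_i$ be its quantities at that visit. For any set $I$ of visits at or after $\tau$,
$$\sum_{i\in I}\log(1+b_i^2)\le r\log\Big(1+\frac1r\sum_{i\in I}b_{a_i}(\tau)^2\Big).\tag{6}$$
Indeed, omitting the later updates outside $I$ only increases bonuses. The left side then becomes a log-determinant ratio, which AM–GM bounds by the right side.

**Step 1: inherited optimism is small in total.** We show that over the first $t$ visits,
$$\sum_io_i\le\frac{\sqrt{rt}}{50K}.\tag{7}$$
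An untried action has $o_a\le(H+3\alpha_{h+1}\rho(\tau_0))/\alpha_h\le\omega(\tau_0)/400$. There are at most $\min\{t,A\}\le\sqrt{t\tau_0}$ such plays, so they contribute at most $\sqrt{rt}/(400K)$.

For tried actions, suppose transition $i$ is the $k_i$-th sample of its action and the $j_i$-th transition from $(h,s)$ to its successor. In later episodes, that successor's clock is at least $j_i$. If the action is played $N$ times in these $t$ visits, the total weight of transition $i$ in its later plays is
$$w_i=\sum_{k=k_i}^{N-1}\frac1k\le1+\log(N/k_i).$$
By Equation 3 at stage $h+1$, tried actions contribute at most $3(\alpha_{h+1}/\alpha_h)\sqrt r\sum_iw_ij_i^{-1/2}$. We have
$$\sum_iw_i^3\le t\int_0^1(1-\log z)^3\,dz=16t,\qquad\sum_ij_i^{-3/4}\le4S^{3/4}t^{1/4}.$$
Hölder's inequality gives $\sum_iw_ij_i^{-1/2}\le6.4\sqrt{St}$. The contribution is thus at most $\sqrt{rt}/(100K)$, which proves Equation 7.

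Call visit $\tau$ *calm* if $u_\tau\le\rho(\tau)+\omega(\tau)/4$. Call it *accurate* if $e_a\le\max\{\delta_a/10,\omega(\tau)/500\}$ for all $a$. At the first visit, $b_a=\rho(\tau_0)$, $o_a\le\omega(\tau_0)/400$ and $e_a=\omega(\tau_0)/1000$. It is therefore calm and accurate.

**Step 2: calm visits recur.** Let $\tau$ be calm and accurate. Suppose that visits $\tau+1,\dots,4\tau$ all occur and that none is calm. Write
$$\rho=\rho(\tau),\qquad p_i=\rho(i)(1+0.24/K),\qquad q=\rho(1+0.26/K).$$
Since each $e_a$ is nonincreasing, Equation 4 gives
$$b_i\ge p_i+0.9\delta_i-o_i,\qquad b_{a_i}(\tau)\le q+1.1\delta_i.$$

Let $I$ contain the visits in this window with $o_i\le\rho/2$. Since $\rho/2\le p_i\le1.12\rho$ and $(0.9\delta_i-o_i)^2\ge0.4\delta_i^2-o_i^2$, every $i\in I$ satisfies
$$b_i^2\ge p_i^2-3\rho o_i+0.9\rho\delta_i+0.4\delta_i^2.$$
The other visits in the window have $p_i^2-3\rho o_i<0$. Also, $\log(1+b_i^2)\ge(1-\frac1{2\lambda})b_i^2$ because $b_i^2\le1/\lambda$.

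By concavity and $1+3\tau q^2/r\ge4$, the right side of Equation 6 is at most
$$r\log(1+3\tau q^2/r)+\sum_{i\in I}(0.63\rho\delta_i+0.31\delta_i^2).$$
The terms in $\delta_i$ are larger on the left side, so we may drop them from both sides. This leaves
$$\Big(1-\frac1{2\lambda}\Big)\sum_{i=\tau+1}^{4\tau}p_i^2-3\rho\sum_{i=\tau+1}^{4\tau}o_i\le r\log(1+3\tau q^2/r)\le r\Big(\log4+\frac{0.42}K\Big).$$

Now $\sum_{i=\tau+1}^{4\tau}1/i\ge\log4-1/\tau$ and $\tau\ge\lambda=100K$. The first term is therefore at least $r(\log4+0.63/K)$. By Equation 7, the subtracted term is at most $0.12r/K$. This is a contradiction.

**Step 3: the next calm visit is accurate.** By Step 2, its clock $\tau'$ is at most $4\tau$. If $\delta_a\ge\omega(\tau)/50$, then $e_a\le\delta_a/10$ continues to hold.

Otherwise $\delta_a+e_a\le0.044\,\omega(\tau')$, so Equation 4 gives $b_a\le\rho(\tau')(1+0.3/K)$. Equation 5 then yields $n_a\ge0.4\tau'/(Kr)$, and hence $e_a\le\omega(\tau')/500$.

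By induction, all calm visits are accurate. After the first visit, the current clock is at most four times that of the latest calm visit.

**Step 4: value bounds.** The running minimum gives the upper bound in Equation 3. Before the first visit, the bound for untried actions in Step 1 gives it.

An optimal action has $\delta_a=0$, so $e_a\le\omega(\tau)/250$ at every current clock $\tau$. By Equation 5,
$$b_a^{-2}\le\sigma^2e_a^{-2}+\rho(\tau)^{-2}\le e_a^{-2}.$$
Thus $Q_h(s,a)\ge V_h^*(s)$ in every episode. This proves the lower bound in Equation 3 and shows that $u_\tau\ge0$.

**Step 5: summing gaps.** Fix $z>0$ and consider the actions with $\delta_a\in[z,2z)$. At most $8r/z^2$ visits precede the first calm visit with clock at least $2r/z^2$. If there is no such visit, this bounds the total number of visits.

At that calm visit, these actions have $e_a\le z/5$ and $b_a\le3.2z$. From then on, each of their plays with $o_i\le z/5$ has $b_i\ge0.6z$. If there are $w$ such plays, Equation 6 gives
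$$0.18wz^2\le r\log(1+10.24wz^2/r),$$
so $w\le33r/z^2$.

The remaining plays have $\delta_i\le10o_i$. Summing over $z=2^jz_0$ for $j\ge0$ gives
$$\sum_i\delta_i\le tz_0+164r/z_0+10\sum_io_i.$$
Take $z_0=\sqrt{164r/t}$ and apply Equation 7. $\square$

### B.2 LOWER BOUND

Throughout, $T$ is sufficiently large. The positive constants $c,C$ may change between lines and depend only on $(\psi,\lambda,S,A,H)$.

**A state with few dimensions.** Label the states so that the embeddings of state 1 have the largest rank. Let $L_j$ be the span of the embeddings of states $1,\dots,j$, and put $r_j=\dim L_j-\dim L_{j-1}$ with $L_0=\{0\}$. Since $r_1\ge r_j$ for all $j$, some state $x\ge2$ attains
$$r=\min_jr_j\le d/S.$$
Put $\theta=r/A$.

For a subspace $L$, let $\bar b$ be the bonus obtained after projecting all embeddings onto $L^\perp$. Restricting $b^2=\sup_v(v^\top\psi)^2/(v^\top\boldsymbol\Lambda v)$ to $v\perp L$ shows that $\bar b\le b$.

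**Instances.** In a *stage-$h$ instance*, every action preserves the state before stage $h$ and leads to state 1 from stage $h$ onward. Rewards are zero unless specified at stage $h$.

Tried actions at a state then share a continuation value. The agent therefore maximizes $\hat R+\alpha b$, where an untried action counts as having $\hat R\ge1$. A *first play* is a play of an untried triple. When the observed means at a state are equal, every other play there maximizes $b$.

**Designs.** For a finite family of vectors $g$ spanning $\mathbb R^k$, a *design* is a probability distribution $w$ on the family, with matrix $\sum_gw_ggg^\top$. It is *optimal* if it maximizes the determinant. We use the following facts [13; 14]:

- All optimal designs have the same matrix $\boldsymbol\Sigma$.
- Every $g$ satisfies $\|g\|^2_{\boldsymbol\Sigma^{-1}}\le k$, with equality on the support of any optimal design.
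- Some optimal design has at most $k(k+1)/2$ support points.

**Lemma B.3 (Large coefficients).** *We have $\mathrm{Regret}_T\ge c\min\{T,\alpha_1\sqrt T\}$. If $r\ge2$, then $\mathrm{Regret}_T\ge\min\{T/80,\ \alpha_1\sqrt{SrT}/40\}$.*

*Proof.* Use a stage-1 instance, and present each state in order for $n=\lfloor T/S\rfloor$ episodes. In state $j$, action 1 pays $1/2+\Delta_j$ and the others pay $1/2$, where $\Delta_j=\min\{1/2,\alpha_1\sqrt{r_j/n}\}$.

Suppose $r_j\ge2$ and fewer than $n/20$ plays in state $j$ are suboptimal. At the last play of action 1, its bonus is at most $(0.9n)^{-1/2}$. Every action of state $j$ then has $b_a\le2\sqrt{r_j/n}$.

Project onto $L_{j-1}^\perp$, and let $\boldsymbol B$ be the covariance on the $r_j$-dimensional span of this state's projected vectors. The bound on the bonuses gives $\operatorname{tr}\boldsymbol B^{-1}\le C/n$. Hence
$$r_j=\lambda\operatorname{tr}\boldsymbol B^{-1}+\sum_aN_a\bar b_a^2\le C/n+1+r_j/5,$$
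a contradiction. State $j$ therefore costs at least $n\Delta_j/20$. This proves the second claim, and also the first when $r_1\ge2$.

If $r_1\le1$, present only state 1, whose embeddings are collinear. If two have different norms, their bonuses always differ by at least $c/\sqrt T$. Let the shorter one pay $1/2+\min\{1/2,c\alpha_1/(2\sqrt T)\}$ and all others pay $1/2$. It is played at most once.

If all norms agree, so do all bonuses. A Bernoulli$(3/4)$ action competing with constant rewards $1/2$ is then abandoned after a first reward of zero. $\square$

The remaining instances begin with a *warm-up* of $\lfloor T/2\rfloor$ episodes, whose initial states cycle through $1,\dots,x-1$ and whose rewards are zero. The subsequent *test episodes* start at $x$.

**Lemma B.4 (Warm-up).** *In a stage-$h$ instance, take $L=L_{x-1}$ at stage $h$, or $L=L_1$ at stage $h+1$. After $\tau\le cT$ test episodes, whatever happens in them, every bonus at that stage satisfies*
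$$\bar b^2\le b^2\le(1+C\tau/T)\,\bar b^2+C/T.\tag{8}$$

*Proof.* Assume $k=\dim L\ge1$, since otherwise $b=\bar b$. All warm-up vectors at this stage lie in $L$. Let $z_j=\det(\boldsymbol\Lambda|_L)^{1/k}$ after $j$ cycles.

The available vectors span $L$, so by AM–GM one of them has $b^2\ge c/z_{j+1}$ after cycle $j+1$. Bonuses only decrease. Thus a cycle without first plays has $z_{j+1}^k\ge z_j^k(1+c/z_{j+1})$. As $z_{j+1}\ge\lambda$, this implies $z_{j+1}-z_j\ge c$.

After the warm-up, the determinant is at least $(cT)^k$ and every eigenvalue is at most $CT$. Hence $\boldsymbol\Lambda|_L\succeq cT\boldsymbol I$.

Let $\boldsymbol B$ be the projected covariance. Apply $(p+q)^2\ge(1-z)p^2-q^2/z$ to each test update, where $p$ and $q$ come from $L^\perp$ and $L$ respectively. With $z=C\tau/T$, we obtain $\boldsymbol\Lambda\succeq(cT/2)\boldsymbol I_L\oplus(1-z)\boldsymbol B$. Inverting proves the claim. $\square$

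Let $f(\nu)=\nu-1-\log\nu\ge0$.

**Lemma B.5 (Nearly greedy designs).** *Fix a finite family spanning $\mathbb R^k$, with optimal matrix $\boldsymbol\Sigma$. Let $\boldsymbol\Sigma'$ be a nonsingular design matrix and put $\gamma=\log(\det\boldsymbol\Sigma/\det\boldsymbol\Sigma')$. For a sequence $g_1,g_2,\dots$ from the family, define*
$$\boldsymbol B_t=\lambda\boldsymbol I+\sum_{i\le t}g_ig_i^\top,\qquad y_t=(\det\boldsymbol B_t/\det\boldsymbol\Sigma')^{1/k}.$$
*Then*
$$y_t\le e^{\gamma/k}(t+C),\qquad\operatorname{tr}(\boldsymbol B_t^{-1}\boldsymbol\Sigma')\ge k/y_t.\tag{9}$$
*Suppose also that $y_i\|g_{i+1}\|^2_{\boldsymbol B_i^{-1}}\ge k\zeta_i$, where $\zeta_i\in[0,C_0]$ and $\sum_{i<t}\zeta_i\ge(1-\eta)t-C_0$ for all $t\le\tau$. There is a constant $C'$, which may also depend on $C_0$, such that if $\tau\ge2$ and $\epsilon=\eta+C'(\log\tau)/\tau\le1/2$, then the eigenvalues $\nu_j$ of $\boldsymbol\Sigma^{-1}\boldsymbol B_\tau/\tau$ satisfy*
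$$\sum_jf(\nu_j)\le\gamma+3k\epsilon.$$

*Proof.* We have $\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol B_t)\le kt+C$. Both parts of Equation 9 follow by AM–GM.

The matrix determinant lemma gives $y_{i+1}-y_i\ge(y_i/k)\log(1+k\zeta_i/y_i)$. Since $k\zeta_i/y_i$ is bounded, this is at least a constant multiple of $\zeta_i$. Thus $y_i$ is at least a constant multiple of $i+1$.

The same increment is at least $\zeta_i-kC_0^2/(2y_i)$. Summing gives $y_\tau\ge(1-\epsilon)\tau$. Finally, $\sum_j\nu_j\le k+C/\tau$ and $\sum_j\log\nu_j=k\log(y_\tau/\tau)-\gamma\ge-2k\epsilon-\gamma$. $\square$

Designs *at $x$* refer to the embeddings of $x$ projected onto $L_{x-1}^\perp$. These span $r$ dimensions.

**Lemma B.6 (The lead of a neglected action).** *Let $r\ge1$, and let action $\star$ have weight at most $\vartheta/r$ in an optimal design at $x$, where $0\le\vartheta\le1/2$. Suppose that in all but $C_0$ of the test episodes $i\le\tau$, the action played at $(h,x)$ has*
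$$b\ge\max_{a\ne\star}b_a-v_i/\sqrt i,$$
*where $v_i\ge0$ and $\sum_{i\le t}v_i\le\eta t$ for all $t\le\tau$. Put $\epsilon=C(\eta+\tau/T)+C'(\log\tau)/\tau$, where only $C'$ depends on $C_0$. If $\tau\ge2$ and $\epsilon\le c$, then after $\tau$ test episodes*
$$b_\star-\max_{a\ne\star}b_a\le\sqrt{r/\tau}\,\big(\sqrt2\,\vartheta+C\sqrt\epsilon\big).$$

*Proof.* Take an optimal design minimizing the weight $w$ of $\star$. Remove that weight and renormalize to obtain $\boldsymbol\Sigma'$. Then
$$e^{-\gamma}\ge\frac{1-wr}{(1-w)^r}\ge(1-\vartheta)e^\vartheta,$$
so $\gamma\le f(1-\vartheta)$. Equation 9 gives $\max_{a\ne\star}\bar b_a^2\ge r/y_t$.

By Equations 8 and 9, Lemma B.5 applies with $\zeta_{i-1}=(1-Cv_i-C\tau/T)_+$, and with $\zeta_{i-1}=0$ in exceptional episodes. Since $f$ is decreasing and $f''\ge1$ on $(0,1]$, every $\nu_j$ is at least $1-\vartheta-\sqrt{6r\epsilon}$. Therefore
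$$b_\star\le\sqrt{r/\tau}\,\big((1-\vartheta)^{-1/2}+C\sqrt\epsilon\big).$$
Equation 9 also gives $\max_{a\ne\star}b_a^2\ge r(1-\vartheta)/(\tau+C)$. Subtract, using $(1-\vartheta)^{-1/2}-(1-\vartheta)^{1/2}\le\sqrt2\,\vartheta$. $\square$

Below, $\epsilon_0>0$ is a sufficiently small constant, and we consider only the first $\epsilon_0T$ test episodes.

**Lemma B.7 (The last coefficient).** *If $1\le r\le A/2$ and $\alpha_H\le\theta^{-3/2}\sqrt{\log T}/28$, then $\mathrm{Regret}_T\ge cT^{3/4}$.*

*Proof.* Let $n=\lceil(\log T)/12\rceil$. First consider the stage-$H$ instance in which every action at $x$ pays $1/2$. Some action $\star$ is played at most $n$ times in the first $An$ test episodes.

By Equation 8 and Lemma B.5 with $\boldsymbol\Sigma'=\boldsymbol\Sigma$, the matrix of this empirical design tends to $\boldsymbol\Sigma$ as $T\to\infty$, uniformly in the coefficients. The designs with $w_\star\le1/A$ form a compact set, and there are finitely many actions. For large $T$, the action $\star$ must therefore have weight at most $1/A=\theta/r$ in some optimal design.

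Now let $\star$ pay $0,\frac12,1$ with probabilities $\frac14,\frac14,\frac12$. It is optimal by a margin of $1/8$. With probability $16^{-n}$, its first $n$ rewards are $1/2$ and its next $n$ are zero.

On this event, the first $An$ test episodes are unchanged. Through $2n$ samples, the mean of $\star$ is at most $1/2$, so Lemma B.6 applies with $v_i=0$. For $An\le\tau\le\epsilon_0T$, it gives
$$\alpha_H\big(b_\star-\max_{a\ne\star}b_a\big)\le1.5\,\alpha_H\theta^{3/2}/\sqrt n<1/4.$$
After $2n$ samples, the mean of $\star$ is $1/4$, so it is not played again in this period. The regret is at least $16^{-n}(\lfloor\epsilon_0T\rfloor-2n)/8\ge cT^{3/4}$. $\square$

**Lemma B.8 (Consecutive coefficients).** *If $1\le r\le A/2$ and $\alpha_h\le\frac{\sqrt{S-1}}{2\theta}\alpha_{h+1}$ for some $h<H$, then $\mathrm{Regret}_T\ge cT$.*

*Proof.* Let $J=\{x\}$ if $\alpha_h\le\alpha_{h+1}$, and let $J=\{2,\dots,S\}$ otherwise. Project the embeddings of the states in $J$ onto $L_1^\perp$, and let $D$ be their rank. Then $D\ge r$ in the first case and $D\ge(S-1)r$ in the second. In both cases,
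$$\alpha_h\theta\sqrt r\le\tfrac12\alpha_{h+1}\sqrt D.\tag{10}$$
Let $p$ be the state marginal of an optimal design on these vectors, and let $p_{\min}$ be its smallest positive entry. Below, $j$ ranges over the support of $p$.

Choose $\star$ with weight at most $1/A$ in an optimal design at $x$. Modify the stage-$h$ instance at $(h,x)$ as follows. Action $\star$ pays Bernoulli$(1/2)$ and leads to state 1. Every other action pays zero and leads to a state drawn from $p$, which we call an *arrival*.

Consider the run in which all rewards of $\star$ are replaced by zero. We show that, with probability at least $1/2$, it plays $\star$ at most a constant number $C_\star$ of times. The true run coincides with such a run with probability at least $2^{-C_\star-1}$. Each test episode without $\star$ then costs $1/2$, which proves the lemma.

Fix a small $\eta>0$, and then choose $\epsilon_0$ small relative to $\eta$. The constants $C$ below do not depend on $\eta$.

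**Step 1: successor bonuses equalize.** Apply the notation of Lemma B.5 to the projected plays at stage $h+1$, with $\boldsymbol\Sigma'=\boldsymbol\Sigma$. Only arrivals contribute, because the embeddings of state 1 project to zero. After $n$ arrivals, set
$$Z_n(j)=\min\{y_n\max_a\bar b_{h+1}(j,a)^2/D,\ 1/p_{\min}\}.$$
Then $\sum_jp_jZ_n(j)\ge1$. This is immediate if some term is truncated, and follows from Equation 9 otherwise.

By Azuma–Hoeffding and a union bound, with probability at least $3/4$, the realized values satisfy $\sum_{i<n}Z_i\ge(1-\eta/2)n-C_0$ for all $n$. Here $C_0$ depends on $\eta$. By Equation 8, we may take $\zeta_i=(Z_i-C\epsilon_0)_+$ except at first plays.

Lemma B.5, Equation 8 and the equality $\|g\|^2_{\boldsymbol\Sigma^{-1}}=D$ on the support now give a constant $n_0$ such that
$$\Big|\sqrt{n/D}\,\max_ab_{h+1}(j,a)-1\Big|\le C\sqrt\eta\qquad\text{for all }j\text{ and }n\ge n_0.\tag{11}$$
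For every $n$, we also have
$$\max_ab_{h+1}(j,a)\ge c/\sqrt{n+1},\qquad\max_ab_{h+1}(1,a)\le C/\sqrt T.\tag{12}$$
The first bound holds because state $j$ has a nonzero projected vector. The second is Equation 8.

**Step 2: stage $h$ is nearly greedy.** After stage $h$, all action-values are nonincreasing across episodes, so the running minimum has no effect. Thus, for any state $s$,
$$V_{h+1}(s)\ge V_{h+2}(1)+\alpha_{h+1}\max_ab_{h+1}(s,a).\tag{13}$$
Equality holds unless the greedy action at $(h+1,s)$ is untried. In that case, call $s$ *inflated*.

An arrival while some $j$ is inflated produces a first play with conditional probability at least $p_{\min}$. The expected number of such arrivals is therefore at most $SA/p_{\min}$. With probability at least $3/4$, there are at most four times that many.

Declare these episodes exceptional, together with the first $n_0$ arrivals and all episodes containing a first play. Their total number is bounded by a constant. Consider any other test episode $i$.

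- If $\star$ is played, state 1 is not inflated. Equations 12 and 13 give $V_{h+1}(j)\ge V_{h+1}(1)$ for all $j$, so $b_\star\ge\max_{a\ne\star}b_a$.
- If another action is played, its continuation value exceeds that of any $a\ne\star$ by at most $\max_jV_{h+1}(j)-\min_jV_{h+1}(j)$. This is zero when $J=\{x\}$. Otherwise $\alpha_{h+1}<\alpha_h$, and Equation 11 bounds it by $C\alpha_h\sqrt{\eta/n}$.

Lemma B.6 therefore applies with $v_i=C\sqrt{\eta i/n}$ at nonexceptional arrivals and $v_i=0$ elsewhere. Different arrivals have different values of $n$, so $\sum_{i\le t}v_i\le C\sqrt\eta\,t$. For small enough $\eta$, there is a constant $\tau_1$ such that for $\tau_1\le\tau\le\epsilon_0T$,
$$\alpha_h\big(b_\star-\max_{a\ne\star}b_a\big)\le1.5\,\alpha_h\theta\sqrt{r/\tau}\le0.75\,\alpha_{h+1}\sqrt{D/\tau}.$$
The last inequality is Equation 10.

**Step 3: the optimal action is abandoned.** Increase $\tau_1$ if necessary. Use Equation 11 and $n\le\tau$ when $n\ge n_0$, and Equation 12 when $n<n_0$. Whenever state 1 is not inflated, we obtain
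$$V_{h+1}(j)-V_{h+1}(1)\ge0.9\,\alpha_{h+1}\sqrt{D/\tau}\qquad\text{for all }j.$$
This exceeds the lead of $\star$. After $\tau_1$ test episodes, $\star$ is therefore played only in episodes containing a first play. The events of Steps 1 and 2 hold together with probability at least $1/2$, as required. $\square$

**Lemma B.9 (Too few dimensions).** *If $r(r+1)/2<A$, then $\mathrm{Regret}_T\ge cT^{2/3}/\log T$. If $r=0$, then $\mathrm{Regret}_T\ge cT$.*

*Proof.* Use stage-1 instances in which every action at $x$ other than $\star$ pays $1/2$.

Suppose $r=0$. By Equation 8, all test bonuses are at most $C/\sqrt T$. If $\alpha_1C/\sqrt T<1/2$, a Bernoulli$(3/4)$ action is abandoned after a first reward of zero. Otherwise Lemma B.3 gives linear regret.

Now let $r\ge1$. By Lemma B.3, we may assume $\alpha_1\le T^{1/6}$. Choose $\star$ with zero weight in an optimal design at $x$. Let it pay Bernoulli$(1/2+n^{-1/2})$, where $n=\lceil C_1T^{1/3}\log T\rceil$ and $C_1$ is a large constant.

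Let $W_i$ be its number of successes minus failures in $i$ samples. The ballot theorem [18] states that, given $W_n=-k<0$, all of $W_1,\dots,W_n$ are negative with probability $k/n$. Also, $W_n/\sqrt n$ converges in law to $N(2,1)$. Hence the event
$$W_1,\dots,W_n<0,\qquad W_n\le-\sqrt n$$
has probability at least $c/\sqrt n$.

On this event, the mean of $\star$ stays below $1/2$ through $n$ samples. Lemma B.6 applies with $\vartheta=\eta=0$. For $n\le\tau\le\epsilon_0T$, it gives
$$\alpha_1\big(b_\star-\max_{a\ne\star}b_a\big)\le CT^{1/6}\Big(\frac1{\sqrt T}+\frac{\sqrt{\log T}}n\Big)<\frac1{2\sqrt n}.$$
After $n$ samples, the mean of $\star$ trails $1/2$ by at least $1/(2\sqrt n)$, so it is not played again in this period. Its true advantage is $1/\sqrt n$. The regret is therefore at least $c(\lfloor\epsilon_0T\rfloor-n)/n\ge cT^{2/3}/\log T$. $\square$
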